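\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tZ}{\widetilde{\mathcal{Z}}}
\newcommand{\SM}{\mathcal{S}_{\mathrm{M}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}
\title{A Short Proof for Secure and Private Linear Function Retrieval in Hierarchical Caching Systems}
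\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong, Wu and Cheng stated that every hierarchical placement delivery array (HPDA) yields a two-layer caching scheme for linear function retrieval with content security and demand privacy. We give a short proof of this theorem with the same memory sizes, loads and subpacketization. We work in their model, where the encoders of the mirror sites may use the server's randomness and a header of fixed length is not counted. One formula defines the signals on all links, and all four security and privacy constraints follow from one fact: for fixed files and demands, the map from keys to signals is a permutation. The proof also repairs the original scheme, which can leak file content to a wiretapper who hears two mirror sites. The grouping and hybrid constructions of HPDAs are each verified in a few lines. Finally, we show that the theorem is false as stated if the mirror sites are denied the server's randomness, and that it becomes true again if each of them caches at most $R_2$ more files' worth of keys, where $R_2$ is the load of the second layer.
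\end{abstract}

\section{Introduction}
Coded caching, introduced by Maddah-Ali and Niesen \cite{MN}, fills the users' memories before their requests are known, so that one transmission can later serve several users. Yan \emph{et al.} \cite{YCTC} described a large class of such schemes by placement delivery arrays (PDAs). In the hierarchical system of Karamchandani \emph{et al.} \cite{KNMD}, a server broadcasts to $K_1$ mirror sites, each mirror site broadcasts to its own $K_2$ users, and both layers have caches. The counterpart of a PDA for this system is the hierarchical PDA (HPDA) of Kong, Wu and Cheng \cite{KWC1}.

Three further requirements were first studied on a single link. Sengupta \emph{et al.} \cite{STC} protected the library from a wiretapper by one-time pads. Wan \emph{et al.} \cite{WSJTC} let each user request a linear combination of files. Yan and Tuninetti hid the requests from colluding users by adding random vectors to them \cite{YT1}, and then met all three requirements by caching sums of security keys and privacy keys \cite{YT2}. Secure delivery over two hops was considered in \cite{ZY,ZSRBK}.

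In \cite{KWC2}, Kong, Wu and Cheng carried the method of \cite{YT2} over to the hierarchical system. Their general result \cite[Theorem 1]{KWC2} turns any HPDA into a secure and private scheme, and they apply it to two families of HPDAs \cite[Theorems 2 and 3]{KWC2}. Their proof, the only one we know, treats two cases of decoding and carries out four separate mutual information computations. It also has a gap. Different mirror sites send different packets under the same pad, so the security constraint of the second layer can fail (Example~\ref{ex}).

\subsection{Contribution and Paper Organization}
We prove all three theorems from the definitions, in the model of \cite{KWC2}.
\begin{itemize}
\item The server and the mirror sites all transmit by one rule, \eqref{eq:signal}, with an independent pad for every packet on every link. Decoding needs one argument for both types of labels. The two security constraints and the two privacy constraints are read off from the inverse map \eqref{eq:inverse}, with no entropy computation.
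\item The HPDA conditions on repeated labels are merged into one. With sets and pairs as labels, each of the two families is given by one formula and needs no bookkeeping of integer offsets.
\item The model of \cite{KWC2} makes the server's randomness an argument of the mirror sites' encoders, and our proof uses this. Proposition~\ref{prop} shows that no proof can avoid it, and gives two versions of the theorem that hold without it. This proposition is not needed for the three theorems.
\end{itemize}

The arrays and the cancellation at the mirror sites are due to \cite{KWC1,KWC2}, and the superposed keys to \cite{YT2}. Keys attached to individual links appear in \cite{ZY}. The permutation argument is the classical one for the one-time pad \cite{Sh}. Fang, Liu and Kang \cite{FLK} use a related invertible map to simulate the view of one user on a single link. Here it is applied once to the signals of the whole network, which covers every wiretapper and every coalition together.

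Section~\ref{sec:model} states the model, Section~\ref{sec:hpda} recalls the arrays, and Section~\ref{sec:main} lists the results. Sections~\ref{sec:p1}--\ref{sec:p3} prove the three theorems, and Section~\ref{sec:concl} concludes. The appendices contain the complementary results.

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\Fq$ is the field with $q$ elements. A subscript that is a set denotes a tuple; for instance $\cD_{\cA}=(\bd_u)_{u\in\cA}$. A \emph{cell} of an array is a pair (row, column), and an entry other than $*$ is a \emph{label}.

\section{Problem Definitions}\label{sec:model}
We recall the model of \cite[Section II]{KWC2}. The server holds $N$ independent files $\cW=(W_1,\ldots,W_N)$, each uniform on $\Fq^B$, and generates a random variable $P$. The set of users is $\cU=[K_1]\times[K_2]$, and $K=K_1K_2$. Mirror site $k$ serves the group $\cG_k=\{k\}\times[K_2]$. User $u$ has a demand $\bd_u\in\Fq^N$ and wants $L_{\bd_u}=\sum_n d_{u,n}W_n$. Put $\cD=(\bd_u)_{u\in\cU}$. The variables $P$, $\cW$ and $\bd_u$, $u\in\cU$, are mutually independent.

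\subsubsection{Placement phase}
Mirror site $k$ stores $\cZ_k$ and user $u$ stores $\tZ_u$. These are functions of $(P,\cW)$ with at most $M_1B$ and $M_2B$ symbols respectively.

\subsubsection{Delivery phase}
The server sends $X_0$ to the mirror sites, and mirror site $k$ sends $X_k$ to $\cG_k$, where
\begin{equation}\label{eq:enc}
X_0=\chi(P,\cD,\cW),\qquad X_k=\kappa_k(P,\cD_{\cG_k},\cZ_k,X_0).
\end{equation}
These signals have at most $R_1B$ and $R_2B$ symbols respectively. As in \cite{KWC2,YT2}, we do not count a header that depends only on $(P,\cD)$ and whose length is independent of $B$. Every user must decode:
\begin{equation}\label{eq:dec}
H(L_{\bd_u}\mid X_k,\bd_u,\tZ_u)=0\qquad\text{for all }k\in[K_1],\ u\in\cG_k.
\end{equation}
A secure and private scheme (\emph{SP-scheme}) also satisfies, for all $\cT_1\subseteq[K_1]$ and $\cT_2\subseteq[K_2]$,
\begin{align}
&\text{[Security I]}&& I(\cD,\cW;X_0)=0,\label{eq:s1}\\
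&\text{[Security II]}&& I(\cD,\cW;X_1,\ldots,X_{K_1})=0,\label{eq:s2}\\
&\text{[Privacy I]}&& I(\cD_{\overline{\cT}_1\times[K_2]};X_0,\cD_{\cT_1\times[K_2]},\cZ_{\cT_1},\cW)=0,\label{eq:p1}\\
&\text{[Privacy II]}&& I(\cD_{\overline{\cT}_1\times\overline{\cT}_2};X_{\cT_1},\cD_{\cT_1\times\cT_2},\tZ_{\cT_1\times\cT_2},\cW)=0,\label{eq:p2}
\end{align}
where $\overline{\cT}_i=[K_i]\setminus\cT_i$.

In an \emph{$F$-division} scheme, $F$ divides $B$ and each file is cut into packets $W_{n,1},\ldots,W_{n,F}\in\Fq^{B/F}$. For $\mathbf v\in\Fq^N$ we put $L_{\mathbf v,j}=\sum_n v_nW_{n,j}$.

\section{Hierarchical Placement Delivery Array}\label{sec:hpda}
\subsection{Placement Delivery Array}
\begin{definition}[\cite{YCTC}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $(a_{j,u})$ with $Z$ stars in each column and with label set $[S]$, such that $a_{j',u}=a_{j,u'}=*$ whenever two distinct cells $(j,u)$ and $(j',u')$ carry the same label.
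\end{definition}
Two such cells necessarily lie in different rows and different columns.

\subsection{Hierarchical Placement Delivery Array and an Example}
\begin{definition}[\cite{KWC1,KWC2}]\label{def:hpda}
A $(K_1,K_2;F;Z_1,Z_2)$ HPDA consists of an array $(a_{j,u})_{j\in[F],u\in\cU}$ of stars and labels, sets of rows $\cJ_1,\ldots,\cJ_{K_1}$, and a set of labels $\SM$, with the following properties.
\begin{itemize}
\item[H1.] Each $\cJ_k$ has $Z_1$ elements, and each column has $Z_2$ stars.
\item[H2.] Each label in $\SM$ occurs in the columns of exactly one group $\cG_k$, and only in rows of $\cJ_k$.
\item[H3.] If distinct cells $(j,u)$ and $(j',u')$ carry the same label and $u\in\cG_k$, then
\[
a_{j',u}=*\qquad\text{or}\qquad\bigl(u'\notin\cG_k\text{ and }j'\in\cJ_k\bigr).
\]
\end{itemize}
We write $\cS_k$ for the set of labels in the columns of $\cG_k$, and $\cS_0=(\cS_1\cup\cdots\cup\cS_{K_1})\setminus\SM$.
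\end{definition}

This restates \cite[Definition 2]{KWC2}, with $\cJ_k$ the set of starred rows in the column of mirror site $k$. Condition H1 collects the star counts in their B1 and B2, and H2 is their B3. Condition H3 is the rest of their B2 when $u'\in\cG_k$, and is their B4 when $u'\notin\cG_k$. The names of the rows and labels are immaterial, and we allow $0\le Z_1,Z_2\le F$.

\begin{example}\label{ex}
Number the users so that $\cG_1=\{1,2\}$ and $\cG_2=\{3,4\}$. The HPDA of \cite[Examples 2 and 3]{KWC2} is
\[
\left(\begin{array}{cc|cc}
5&6&1&2\\ {*}&1&*&3\\ {*}&2&3&*\\ 1&*&*&4\\ 2&*&4&*\\ 3&4&7&8
\end{array}\right),\qquad \cJ_1=\{1\},\quad \cJ_2=\{6\},\quad \SM=\{5,6,7,8\}.
\]
Let $\bq_u$ be the masked demand of user $u$, which is sent in the clear. For label $1$, the server and the two mirror sites send, respectively,
\begin{align*}
&V_{0,1}+L_{\bq_1,4}+L_{\bq_2,2}+L_{\bq_3,1},\\
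&V_{1,1}+L_{\bq_1,4}+L_{\bq_2,2},\\
&V_{2,1}+L_{\bq_1,4}+L_{\bq_2,2}+L_{\bq_3,1}.
\end{align*}
In \cite{KWC2} the three pads $V_{\ell,1}$ are equal. A wiretapper who hears both mirror sites then obtains $L_{\bq_3,1}$ by subtraction, which violates \eqref{eq:s2}. In our scheme the three pads are independent.
\end{example}

\section{Main Results}\label{sec:main}
The following are Theorems 1--3 of \cite{KWC2}, together with their corollaries.

\begin{theorem}\label{th1}
In the model of Section~\ref{sec:model}, every $(K_1,K_2;F;Z_1,Z_2)$ HPDA yields an $F$-division SP-scheme with
\[
\frac{M_1}{N}=\frac{Z_1}{F}+\frac{|\cS_k\cap\SM|}{NF}\ \text{ at mirror site }k,\qquad
\frac{M_2}{N}=\frac{Z_2}{F}+\frac{F-Z_2}{NF},
\]
\[
R_1=\frac{|\cS_0|}{F},\qquad R_2=\max_{k\in[K_1]}\frac{|\cS_k|}{F}.
\]
If only \eqref{eq:dec} is required, the same loads are achieved with $M_1/N=Z_1/F$ and $M_2/N=Z_2/F$.
\end{theorem}

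\begin{theorem}[Grouping method]\label{th2}
For each integer $t$ with $K_2\le t\le K$ there is a $(K_1,K_2;F;Z_1,Z_2)$ HPDA with $F=\binom Kt$, $Z_1=\binom{K-K_2}{t-K_2}$ and $Z_2=\binom{K-1}{t-1}-Z_1$. In the model of Section~\ref{sec:model} it yields an $F$-division SP-scheme with
\[
\frac{M_1}{N}=\frac{Z_1}{F}+\frac{K_2Z_1}{NF},\qquad
\frac{M_2}{N}=\frac tK-\frac{Z_1}{F}+\frac{F-Z_2}{NF},
\]
\[
R_1=\frac{K-t}{t+1},\qquad
R_2=\frac{K-t}{t+1}-\frac{\binom{K-K_2}{t+1}}{F}+\frac{K_2Z_1}{F}.
\]
\end{theorem}

\begin{theorem}[Hybrid method]\label{th3}
Any $(K_1,F_1,Z_1,S_1)$ PDA and any $(K_2,F_2,Z_2,S_2)$ PDA give a $(K_1,K_2;F_1F_2;Z_1F_2,Z_2F_1)$ HPDA. In the model of Section~\ref{sec:model} it yields an $F_1F_2$-division SP-scheme with
\[
\frac{M_1}{N}=\frac{Z_1}{F_1}+\frac{Z_1S_2}{NF_1F_2},\quad
\frac{M_2}{N}=\frac{Z_2}{F_2}+\frac{F_2-Z_2}{NF_2},\quad
R_1=\frac{S_1S_2}{F_1F_2},\quad R_2=\frac{S_2}{F_2}.
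\]
\end{theorem}

In both theorems, the terms with $N$ in the denominator can be dropped if only \eqref{eq:dec} is required. The grouping scheme then has $(M_1+M_2)/N=t/K$. By the next lemma, also from \cite{KWC2}, its load $R_1$ is optimal under uncoded placement when $N\ge K$. Appendix~\ref{app:lb} contains a proof for completeness.

\begin{lemma}\label{lem}
Let $N\ge K$ and $(M_1+M_2)/N=t/K$, and suppose that each cache stores a fixed set of file symbols. If \eqref{eq:dec} holds for all linearly independent demands, then $R_1\ge(K-t)/(t+1)$.
\end{lemma}

Although $P$ is an argument of the mirror sites' encoders in \cite{KWC2}, it is also described there as private to the server. One may therefore ask what happens for \emph{restricted} mirror sites, with $X_k=\kappa_k(\cD_{\cG_k},\cZ_k,X_0)$. The answer is proved in Appendix~\ref{app:res}.

\begin{proposition}\label{prop}
Suppose that the mirror sites are restricted.
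\begin{itemize}
\item[(a)] Theorem~\ref{th1} holds with $|\cS_k|$ in place of $|\cS_k\cap\SM|$. This adds at most $R_2$ to $M_1$.
\item[(b)] Theorem~\ref{th1} holds with its stated parameters if \eqref{eq:s2} is weakened to $I(\cD,\cW;X_k)=0$ for each $k$.
\item[(c)] Without any change, Theorem~\ref{th1} is false. There is an HPDA such that, for $N=400$, uniform demands and all large $B$, no scheme with the stated parameters satisfies \eqref{eq:dec}--\eqref{eq:s2}.
\end{itemize}
\end{proposition}

\section{Proof of Theorem \ref{th1}}\label{sec:p1}
We call the server node $0$ and mirror site $k$ node $k$.

\subsection{Placement Phase}
Let $P$ consist of a vector $\bp_u\in\Fq^N$ for each user $u$, and a pad $V_{\ell,s}\in\Fq^{B/F}$ for each node $\ell$ and each $s\in\cS_\ell$. All of these are independent and uniform.\footnote{Section V of \cite{KWC2} draws $\bp_u$ from a hyperplane with fixed coordinate sum. For general linear demands this would reveal the coordinate sum of $\bd_u$, so we use the whole space, as in \cite{YT2} and \cite[Example 3]{KWC2}.}
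\begin{itemize}
\item Mirror site $k$ stores $W_{1,j},\ldots,W_{N,j}$ for $j\in\cJ_k$, and $V_{k,s}$ for $s\in\cS_k\cap\SM$.
\item For each row $j$, user $u\in\cG_k$ stores $W_{1,j},\ldots,W_{N,j}$ if $a_{j,u}=*$, and stores $V_{k,s}+L_{\bp_u,j}$ if $a_{j,u}=s$.
\end{itemize}

\subsection{Delivery Phase}
Let $\cC_{0,s}$ be the set of all cells labelled $s$, and for $k\in[K_1]$ let
\[
\cC_{k,s}=\{(j,u)\in\cC_{0,s}: u\in\cG_k\text{ or }j\notin\cJ_k\}.
\]
Put $\bq_u=\bp_u+\bd_u$. Every node $\ell$ sends the header $\cQ=(\bq_u)_{u\in\cU}$ and the packets
\begin{equation}\label{eq:signal}
X_{\ell,s}=V_{\ell,s}+\sum_{(j,u)\in\cC_{\ell,s}}L_{\bq_u,j},\qquad s\in\cS_\ell.
\end{equation}
Mirror site $k$ is able to do this. It receives $\cQ$, so it can evaluate every term with $j\in\cJ_k$. If $s\in\SM$, these are all the terms by H2, and the pad is in its cache. Otherwise it takes $X_{0,s}$ and subtracts the terms outside $\cC_{k,s}$, all of which have $j\in\cJ_k$. It then adds $V_{k,s}-V_{0,s}$, a function of the argument $P$ in \eqref{eq:enc}.

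\subsection{Decodability}
User $u\in\cG_k$ needs $L_{\bd_u,j}$ for each row $j$. If $a_{j,u}=*$, it computes this from its cache. If $a_{j,u}=s$, then $(j,u)\in\cC_{k,s}$, and H3 says that every other cell $(j',u')$ of $\cC_{k,s}$ has $a_{j',u}=*$. The user can therefore remove all other terms from $X_{k,s}$ and obtain $V_{k,s}+L_{\bq_u,j}$. Subtracting the cached packet $V_{k,s}+L_{\bp_u,j}$ leaves $L_{\bd_u,j}$.

\subsection{Security}
Let $T$ consist of $\cQ$ and all the packets $X_{\ell,s}$ of all nodes. It has one vector for each $\bp_u$ and one packet for each $V_{\ell,s}$, so $T$ and $P$ take values in the same finite set. For fixed $(\cD,\cW)$ the map $P\mapsto T$ is a permutation of this set, because it has the inverse
\begin{equation}\label{eq:inverse}
\bp_u=\bq_u-\bd_u,\qquad V_{\ell,s}=X_{\ell,s}-\sum_{(j,u)\in\cC_{\ell,s}}L_{\bq_u,j}.
\end{equation}
Since $P$ is uniform given $(\cD,\cW)$, so is $T$. Hence $T$ is independent of $(\cD,\cW)$, which gives \eqref{eq:s1} and \eqref{eq:s2}.

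\subsection{Privacy}
Let $\cA$ be any set of users. By \eqref{eq:inverse}, the triple $(T,\cW,\cD_\cA)$ determines all the pads and the vectors $\bp_u$, $u\in\cA$. It therefore determines all signals, the caches of all mirror sites, and the caches of the users in $\cA$. This triple is independent of $\cD_{\cU\setminus\cA}$, because $T$, $\cW$ and the demands are mutually independent. Taking $\cA=\cT_1\times[K_2]$ gives \eqref{eq:p1}, and taking $\cA=\cT_1\times\cT_2$ gives \eqref{eq:p2}. In particular, privacy holds even against a coalition that knows every pad, and pads are the only part of $P$ that the mirror sites use.

\subsection{Performance}
By H1, mirror site $k$ stores $NZ_1+|\cS_k\cap\SM|$ packets and each user stores $NZ_2+F-Z_2$ packets. Node $\ell$ sends $|\cS_\ell|$ packets and a header of $KN$ symbols. Dividing the packet counts by $F$ gives the stated parameters. If only \eqref{eq:dec} is required, set $P=0$, so that no keys have to be stored. \hfill$\square$

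\section{Proof of Theorem \ref{th2}}\label{sec:p2}
Index the rows by the $t$-subsets $\cT$ of $\cU$, and let $\cJ_k=\{\cT:\cG_k\subseteq\cT\}$. For $u\in\cG_k$ put
\[
a_{\cT,u}=\begin{cases}
\cT\cup\{u\},&u\notin\cT,\\
*,&u\in\cT\text{ and }\cT\notin\cJ_k,\\
(\cT,u),&\cT\in\cJ_k.
\end{cases}
\]
Let $\SM$ consist of the labels of the third kind. Condition H1 is a direct count. Each label in $\SM$ occurs once, and H2 holds by definition.

For H3, let distinct cells $(\cT,u)$ and $(\cT',u')$ share a label, with $u\in\cG_k$. Then $\cT\cup\{u\}=\cT'\cup\{u'\}$ with $u\ne u'$, so $u\in\cT'$ and $u'\notin\cT'$. If $\cT'\notin\cJ_k$, then $a_{\cT',u}=*$. If $\cT'\in\cJ_k$, then $\cG_k\subseteq\cT'$, and so $u'\notin\cG_k$.

The set $\cS_0$ consists of all $(t+1)$-subsets of $\cU$, and $\cS_k\cap\cS_0$ consists of those that meet $\cG_k$. Hence
\[
|\cS_0|=\binom K{t+1},\quad |\cS_k\cap\SM|=K_2Z_1,\quad |\cS_k|=\binom K{t+1}-\binom{K-K_2}{t+1}+K_2Z_1,
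\]
and Theorem~\ref{th1} gives the result. \hfill$\square$

\section{Proof of Theorem \ref{th3}}\label{sec:p3}
The array is the direct product of PDAs \cite[Theorem 8]{SCS} with new labels in the rows cached by the mirror sites. Let $(b_{f,k})$ and $(c_{g,i})$ be the two PDAs. Put $\beta_{f,k}=b_{f,k}$ if this entry is an integer, and $\beta_{f,k}=(f,k)$ if it is a star. Index the rows by $[F_1]\times[F_2]$, let $\cJ_k=\{(f,g):b_{f,k}=*\}$, and put
\[
a_{(f,g),(k,i)}=\begin{cases}
*,&c_{g,i}=*,\\
(\beta_{f,k},c_{g,i}),&\text{otherwise}.
\end{cases}
\]
Let $\SM$ consist of the labels whose first component is a pair $(f,k)$. Conditions H1 and H2 hold by definition.

For H3, let distinct cells $((f,g),(k,i))$ and $((f',g'),(k',i'))$ share a label. If $(f,k)=(f',k')$, then $(g,i)$ and $(g',i')$ are distinct cells of the second PDA with the same label. Thus $c_{g',i}=*$, and $a_{(f',g'),(k,i)}=*$. Otherwise $(f,k)$ and $(f',k')$ are distinct cells of the first PDA with the same label. Thus $k'\ne k$ and $b_{f',k}=*$, that is, $(f',g')\in\cJ_k$.

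For each $k$, the $F_1$ entries $\beta_{f,k}$ are distinct, and $Z_1$ of them are pairs. Hence
\[
|\cS_0|=S_1S_2,\qquad |\cS_k\cap\SM|=Z_1S_2,\qquad |\cS_k|=F_1S_2,
\]
and Theorem~\ref{th1} gives the result. \hfill$\square$

\section{Conclusion}\label{sec:concl}
When every packet on every link has its own pad, the signals of an HPDA scheme are a permuted copy of its keys. This fact gives all the security and privacy claims of \cite{KWC2}, with the parameters and in the model stated there. If the mirror sites cannot read the server's randomness, the stated memory is insufficient in general, and at most $R_2$ more files' worth of keys is enough. We have not determined the least additional memory in that setting.

\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lb}
This is the argument of \cite{WTP,YMA}, applied as in \cite{KWC2} after merging each user's cache with that of its mirror site. Say that a user \emph{holds} a file symbol if the user or its mirror site stores it. On average over the $NB$ symbols, a symbol has at most $K(M_1+M_2)/N=t$ holders.

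Fix $P$, order the users as $u_1,\ldots,u_K$, and let them request distinct files $W_{n_1},\ldots,W_{n_K}$. Call a symbol of $W_{n_i}$ \emph{new} if none of $u_1,\ldots,u_i$ holds it. Given $X_0$ and all library symbols that are not new, one can decode $W_{n_1},W_{n_2},\ldots$ in turn, since a new symbol held by $u_i$ belongs to an earlier file. So $R_1B$ is at least the number of new symbols.

Now choose the order and the files uniformly at random. Consider a symbol with $m$ holders. Each of the other $K-m$ users precedes all the holders with probability $1/(m+1)$, and independently requests the file of this symbol with probability $1/N$. So the symbol is new with probability $\frac1N\cdot\frac{K-m}{m+1}$. It follows that $R_1$ is at least the average of $\frac{K-m}{m+1}$ over all symbols. This function of $m$ is convex and decreasing, so $R_1\ge\frac{K-t}{t+1}$. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:res}
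\emph{(a)} Let mirror site $k$ also store $V_{k,s}-V_{0,s}$ for $s\in\cS_k\cap\cS_0$. It then has no need of $P$. The added content is a function of the pads, so Section~\ref{sec:p1} applies unchanged.

\emph{(b)} Put $V_{k,s}=V_{0,s}$ for $s\in\cS_k\cap\cS_0$, as in \cite{KWC2}. Again $P$ is not needed. The pads of any one node are still independent, so the permutation argument applies to each signal $X_\ell$ separately. For privacy, let $V$ be the tuple of all pads. Given $(\cD,\cW)$, the header $\cQ$ is a translate of $(\bp_u)_{u\in\cU}$, so $(\cQ,V)$ is independent of $(\cD,\cW)$. Also $(\cQ,V,\cW)$ determines $T$. The privacy argument therefore holds with $(\cQ,V)$ in place of $T$.

\emph{(c)} Take the HPDA of Theorem~\ref{th3} built from $\left(\begin{smallmatrix}*&1\\1&*\end{smallmatrix}\right)$ and the $10^5\times5$ PDA whose first row consists of stars and whose other entries are distinct integers. There are two mirror sites with five users each. For $N=400$ the stated parameters satisfy $M_1<202.5$, $M_2<1.005$ and $R_1<2.5$.

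Suppose that a scheme exists. Write $X_\ell^D$ for the signals under a fixed demand tuple $D$, and put $Y^D=(X_1^D,X_2^D)$. Every $D$ has positive probability. So decoding succeeds for every $D$, and by \eqref{eq:s1} and \eqref{eq:s2} each of $X_0^D$ and $Y^D$ is independent of $\cW$. Measure entropy in units of half a file. For large $B$, with the header included,
\[
H(W_n)=2,\quad H(\cW)=800,\quad H(\cZ_k)\le405,\quad H(\tZ_u)\le2.01,\quad H(X_0^D)\le5.
\]
Let $\tZ$ be the tuple of all ten user caches. We bound $H(\tZ\mid\cW)$ in two ways.

\emph{Lower bound.} If $D$ requests the ten files $\cW_D$, then
\[
H(\tZ\mid\cW)\ge I(\tZ;Y^D\mid\cW)=I(\tZ,\cW;Y^D)\ge I(\cW;Y^D\mid\tZ)\ge H(\cW_D\mid\tZ).
\]
Summing over $40$ demand tuples that cover the library gives $40H(\tZ\mid\cW)\ge H(\cW\mid\tZ)\ge800-20.1$. Hence $H(\tZ\mid\cW)>19.4$.

\emph{Upper bound.} Let $X_0,X_1,X_2$ be the signals when every user requests $W_1$; this demand is used in a similar way in \cite[Lemma 2 and Section IV]{FLK}. Let $u\in\cG_k$. The signal $X_k$ is a function of $(\cZ_k,X_0)$, and $W_1$ is a function of $(\tZ_u,X_k)$. Therefore
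\begin{equation}\label{eq:res}
H(\tZ_u\mid\cZ_k,X_0,W_1)\le H(\tZ_u\mid X_k,W_1)=H(\tZ_u\mid X_k)-H(W_1\mid X_k)\le0.01.
\end{equation}
Choose $80$ demand tuples in which the five users of $\cG_k$ together request all $400$ files. The library is determined by $\cZ_k$, the caches of these users, and the $80$ corresponding server signals. With \eqref{eq:res} this gives
\[
H(\cW\mid\cZ_k,X_0)\le H(W_1)+5\cdot0.01+80\cdot5=402.05,
\]
and consequently
\[
H(\cZ_k\mid X_0,\cW)=H(\cZ_k\mid X_0)+H(\cW\mid\cZ_k,X_0)-H(\cW\mid X_0)\le405+402.05-800=7.05.
\]
Using \eqref{eq:res} once more,
\[
H(\tZ\mid\cW)\le H(X_0)+\sum_{k=1}^2H(\cZ_k\mid X_0,\cW)+10\cdot0.01\le19.2.
\]
This contradicts the lower bound. \hfill$\square$

\end{document}
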